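# Near-Optimal Decentralized Detection and Classification with Chain-Dependent Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the quantizers and fusion rule of a network of $S$ dependent sensors arranged along a line. The numbers of classes and observation values are fixed. We assume, with known constants, that class probabilities and one-step conditional probabilities are bounded below, and that the influence of distant quantized observations decays exponentially. These conditions cover nonstationary Markov and hidden Markov models with probabilities bounded below, and Markov random fields with bounded potentials on strips of fixed width. For each fixed $\varepsilon>0$, our algorithm uses polynomially many samples and polynomial time. With high probability, its detector has error at most $1+\varepsilon$ times the optimum for the same message alphabets, even when that optimum is exponentially small. In contrast, on strips of width up to $S^\delta$, approximation within a factor $\exp(S^{1-\delta})$ is NP-hard for every $\delta\in(0,1)$.

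## 1 Introduction

In decentralized detection, each sensor compresses its observation into a short message, and a fusion center chooses a hypothesis from the messages alone. The designer must select all the compression rules together. Since the work of Tenney and Sandell [14], most of the theory has assumed that the observations are independent given the hypothesis. For two hypotheses, likelihood-ratio quantizers are then optimal [16], and identical sensors can share one quantizer without loss in the error exponent [15].

Much less is known under dependence. Exact design is NP-hard for two sensors with growing alphabets [17], and even two correlated Gaussian sensors can have complicated optimal rules [20]. Positive results include structural theorems for latent-variable models [5], error exponents for correlated Gaussian networks [4], and quantizer design in the high-rate limit [19]. For two parties, Bedaywi et al. [2] obtain an additive guarantee in polynomial time, using exponentially more bits than the optimal protocol.

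Nguyen, Wainwright and Jordan [13] proposed learning the network from labeled samples, without a parametric model. They tested a kernel method on conditionally independent sensors, on a chain, and on a two-dimensional array. Their method alternates between the fusion rule and the sensor rules, and carries no guarantee of global optimality. Their chain experiment suggests a basic question: when dependence is local, can one efficiently learn a network that is almost as good as the best possible one?

There are three obstacles. Quantization destroys the Markov property, so every sensor rule interacts with every other. The error probability is not a sum or product of local terms. Finally, the optimal error can be exponentially small in $S$, in which case an additive guarantee says little.

We answer the question positively for any fixed number of classes and observation values, under positivity and exponential forgetting (Theorem 2). The guarantee is multiplicative, uses no extra bits, and holds against all sensor rules and all fusion rules. To our knowledge, it is the first polynomial-time approximation scheme for the error probability of a growing network of dependent sensors. We also show that weak local dependence does not suffice in two dimensions (Theorem 11).

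The proof rests on two facts. First, at any one frequency, the characteristic functionals of all designs can be covered accurately by polynomially many balls. Second, for every design, a number of frequencies independent of $S$ certifies its error to relative accuracy $\varepsilon$. Some of these frequencies must be inspected partway along the chain.

Several ingredients come from earlier work. Li and Deshpande [12] optimize additive approximations to expected utilities of independent sums by tracking finitely many exponential moments. Feng, Liu and Liu [8] approximate the total variation distance between two given product distributions or fully observed Markov chains. Our use of tilting follows Bahadur and Rao [1], and our covering argument adapts the quasi-compactness method [11]. Splitting a chain into blocks that each damp a characteristic function is an idea from nonstationary local limit theory [6, 7]. We prove the uniform estimates that optimization over designs requires.

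Section 2 states the main theorem and reduces it to a finite-memory problem. Section 3 develops and analyzes the algorithm. Section 4 treats chains and lattices, and Section 5 concludes. Three probabilistic lemmas are proved in the Appendix.

## 2 Problem formulation and a simple reduction

### 2.1 Formulation and main result

Let $Y\in\{1,\dots,m\}$ have probabilities $\pi_y$, and let sensor $t\in\{1,\dots,S\}$ observe $X^t\in\{1,\dots,M\}$. A rule for this sensor is a partition $Q_t$ of $\{1,\dots,M\}$ into at most $L$ cells. The sensor transmits the cell containing $X^t$.

A *design* is a sequence $Q=(Q_1,\dots,Q_S)$, and a *detector* is a design together with a fusion rule. Let $R^*$ be the smallest error probability of any detector. Randomized detectors are mixtures of deterministic ones, so they do no better.

Let $\Omega$ be the collection of nonempty subsets of $\{1,\dots,M\}$. For $\omega\in\Omega^t$, define $\ell_t(\omega)\in\mathbb R^m$ by
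$$\ell_{t,y}(\omega)=\log P\big(X^t\in\omega_t\mid Y=y,\ X^i\in\omega_i\text{ for all }i<t\big).$$
For a function $g$ of sequences, let $\operatorname{var}_k g$ be the largest value of $|g(\omega)-g(\omega')|$ over pairs that agree in their last $k$ coordinates. It is zero if $k$ is at least the length of the sequences.

**Definition 1.** *Let $B\ge1$ and $0<\rho<1$. The distribution is $(B,\rho)$-forgetful if, for all $t,y$ and $k\ge0$,*
$$\pi_y\ge e^{-B},\qquad |\ell_{t,y}|\le B,\qquad \operatorname{var}_k\ell_{t,y}\le B\rho^k.\tag{1}$$

Neither stationarity nor a Markov property is assumed. Section 4 verifies (1) for standard models.

**Theorem 2.** *For every $m,M,B,\rho$ there are a constant $C$ and an algorithm with the following property. Let $S\ge2$, $L\le M$ and $\varepsilon,\alpha\in(0,1/2]$. The algorithm receives*
$$n=\lceil(S/\varepsilon)^C\log(1/\alpha)\rceil$$
*independent labeled samples from an unknown $(B,\rho)$-forgetful distribution. It runs in time polynomial in $n$ and $S^{\varepsilon^{-C}}$. With probability at least $1-\alpha$, it returns a detector with at most $L$ messages per sensor and error probability at most $(1+\varepsilon)R^*$.*

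Throughout the proof, $C,c>0$ and implied constants depend only on $m,M,B,\rho$. It suffices to obtain the factor $1+O(\varepsilon)$ for small $\varepsilon$.

### 2.2 A reduction to finite memory

Put $w=\lceil\log(SB/\varepsilon)/\log(1/\rho)\rceil$. Let $\widehat\pi$ be the empirical class frequencies. Let $\widehat\ell_{t,y}(\omega)$ be the logarithm of the empirical frequency of $X^t\in\omega_t$ among samples with $Y=y$ and $X^i\in\omega_i$ for $t-w<i<t$. For each design and class, $\exp\sum_t\widehat\ell_{t,y}$ is a probability distribution on message sequences.

**Lemma 3.** *With probability at least $1-\alpha$, the estimates satisfy (1) with $3B$ in place of $B$, and every detector's error in the estimated model is within a factor $e^{3\varepsilon}$ of its true error.*

*Proof.* The population version of $\widehat\ell_t$ is obtained from $\ell_t$ by replacing all but the last $w$ cells with the full alphabet. It satisfies (1) and differs from $\ell_t$ by at most $B\rho^w$ in each coordinate.

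The estimates involve at most $mS2^{Mw}$ events, each of probability at least $e^{-B(w+1)}$. By the multiplicative Chernoff bound and a union bound, $n$ samples suffice to make every estimation error in $\widehat\ell_{t,y}$ and $\log\widehat\pi_y$ at most $B\rho^w\le\varepsilon/S$.

Consequently $\operatorname{var}_k\widehat\ell_{t,y}\le3B\rho^k$ for $k<w$, and this variation vanishes for $k\ge w$. Each joint probability of a class and a message sequence changes by a factor of at most $e^{3\varepsilon}$. An error probability is a sum of such terms. ∎

We now work in the estimated model and omit the hats. Write $W_t=\sum_{i\le t}\ell_i$ and $W=W_S$. The best fusion rule maximizes $\log\pi_y+W_y$, where $W_y$ is coordinate $y$ of $W$. It can be evaluated by table lookups, and its error is
$$R(Q)=\sum_{\omega\in Q_1\times\cdots\times Q_S}\mathcal E(W(\omega)),\qquad \mathcal E(x)=\min_{y'}\sum_{y\ne y'}\pi_ye^{x_y}.\tag{2}$$

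A given design is easy to evaluate. Round each $\ell_{t,y}$ to a multiple of $\varepsilon/S$, and count sequences recursively by their last $w$ cells and their rounded sum. This gives $R(Q)$ within a factor $e^\varepsilon$ in time $(S/\varepsilon)^C$. The remaining task is to reduce exponentially many designs to a short list.

## 3 An algorithm based on characteristic functionals

### 3.1 Tilting and transfer operators

Fix a design and a probability vector $a\in\mathbb R^m$, called a *tilt*. On $Q_1\times\cdots\times Q_t$, define
$$H_t=\sum_\omega e^{\langle a,W_t(\omega)\rangle},\qquad \mu_t(\omega)=e^{\langle a,W_t(\omega)\rangle}/H_t.$$
Under $\mu_t$, let $\overline W_t$ be the mean of $W_t$ and put $\Sigma_t=I+\operatorname{Cov}(W_t)$. We omit the subscript when $t=S$, and write $|\xi|_\Sigma=\langle\xi,\Sigma\xi\rangle^{1/2}$.

For functions $g:\Omega^t\to\mathbb C$ depending only on the last $w$ cells, set
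$$\|g\|=\sup|g|+\sup_{k\ge0}\rho^{-k}\operatorname{var}_kg.$$
The *characteristic functional* at $\xi\in\mathbb R^m$ is
$$\Phi_t(\xi)g=\mathbb E_{\mu_t}\big[g\,e^{i\langle\xi,W_t\rangle}\big].$$
It can be stored as a vector of at most $2^{Mw}\le(S/\varepsilon)^C$ complex numbers. The dual norm and the $\ell_1$ norm of such vectors satisfy
$$\|\cdot\|_*\le\|\cdot\|_1\le3\rho^{-w}\|\cdot\|_*.$$
The characteristic function of $W$ is $\varphi(\xi)=\Phi_S(\xi)1$.

For $t\le t'$, define the transfer operator
$$(\mathcal L^\xi g)(\omega)=\sum_{z\in Q_{t+1}\times\cdots\times Q_{t'}}\exp\Big(\sum_{t<j\le t'}\sum_y(a_y+i\xi_y)\ell_{j,y}(\omega z)\Big)g(\omega z),$$
and put $\lambda=\sup\mathcal L^01$. Both depend on the design only through $Q_{t+1},\dots,Q_{t'}$.

If two pasts agree in their last $k$ cells, (1) shows that the exponents differ by at most $C(1+|\xi|)\rho^k$, however long the continuation is. Hence $\mathcal L^01\ge\lambda/C_1$ for a constant $C_1$, and
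$$\sup|\mathcal L^\xi g|\le\lambda\sup|g|,\qquad \operatorname{var}_k\mathcal L^\xi g\le\lambda\Big(\operatorname{var}_{k+t'-t}g+C(1+|\xi|)\rho^k\sup|g|\Big).\tag{3}$$
The functionals evolve according to
$$\Phi_{t'}(\xi)=\frac{\Phi_t(\xi)\circ\mathcal L^\xi}{H_{t'}/H_t},\qquad \frac{H_{t'}}{H_t}=\Phi_t(0)\mathcal L^01\in[\lambda/C_1,\lambda].\tag{4}$$

### 3.2 Searching over designs

A *probe* is a triple $(a,t,\xi)$. Two designs $Q,Q'$ are *$\delta$-close* on this probe if, under the tilt $a$,
$$\|\Phi_t(\xi)-\Phi'_t(\xi)\|_1\le\delta,\qquad|\log H_S-\log H'_S|\le\delta.$$

**Proposition 4.** *Consider $D$ probes with $|\xi|\le T$, where $T\ge2$, and let $0<\delta\le\varepsilon$. Suppose the rules of some sensors are prescribed. In time $(S/\delta)^{DT^C}$, one can list designs obeying the prescription such that every design obeying it is $\delta$-close, on all the probes, to some listed design.*

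*Proof.* Add the probe $(a,S,0)$ for each tilt that occurs. Define the distance between two prefixes of length $t$ as the maximum, over probes $(a,t_0,\xi)$, of
$$|\log H_t-\log H'_t|\quad\text{and}\quad\|\Phi_{t\wedge t_0}(\xi)-\Phi'_{t\wedge t_0}(\xi)\|_1.$$
Proceed from left to right, extending each retained prefix by every allowed rule. Among the extensions, greedily retain a maximal set whose pairwise distances exceed $\tau=c\delta/S$.

*Accuracy.* Suppose two prefixes are within $\tau$, and give them the same continuation. In (4), their numerators differ by at most $\lambda\tau$ in $\ell_1$. Their denominators differ by at most $\lambda\tau$ and are at least $\lambda/C_1$. The completed designs are therefore within $C\tau$, with $C$ independent of the length of the continuation.

Starting from any design, replace its prefix by a retained representative at each of the $S$ stages. The triangle inequality bounds the total distance by $CS\tau\le\delta$.

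*Number of prefixes.* Fix a probe and the rules on a block of $b$ consecutive sensors. Write $g=g_0+g_1$, where $g_0$ is obtained by fixing all but the last $b$ arguments of $g$. Then
$$\sup|g_1|\le\rho^b\|g\|,\qquad \operatorname{var}_{k+b}g_1=\operatorname{var}_{k+b}g.$$
By (3), $\mathcal L^\xi/\lambda$ is the sum of an operator of rank at most $2^{Mb}$ and norm at most $CT$, and an operator of norm at most $CT\rho^b$.

Choose $b=O(\log T)$ so that the latter norm is at most $1/(4C_1)$. A volume bound in the range of the finite-rank part shows that the adjoint maps the dual unit ball into a union of $K_0\le\exp(T^C)$ balls of radius $1/(2C_1)$.

Now fix the last $jb$ rules of a prefix. Whatever the earlier rules are, (4) places its functional in the image of the ball of radius $C_1^j$ under $j$ fixed adjoints of this kind. Applying the covering bound successively, we cover this image by $K_0^j$ balls of radius $2^{-j}$.

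For some $j=O(\log(S/\delta))$, these balls have $\ell_1$ diameter at most $\tau/2$. There are at most $(M^M)^{jb}$ choices for the last $jb$ rules, so $(S/\delta)^{T^C}$ balls suffice for all prefixes. Prefixes shorter than $jb$ satisfy the same bound by direct counting.

Each $\log H_t$ lies in an interval of length $CS$. Taking products of the covers over all probes bounds the number of retained prefixes by $(S/\delta)^{DT^C}$. ∎

**Remark.** Distances need only be computed within $\tau/4$. Polynomially many bits suffice for this, so the algorithm needs no exact real arithmetic.

### 3.3 Uniform local estimates

Call a real function on a product $Q_1\times\cdots\times Q_n$ a *local sum* if it has the form $\sum_t\psi_t(\omega_1,\dots,\omega_t)$, with $|\psi_t|\le C_0$ and $\operatorname{var}_k\psi_t\le C_0\rho^k$. In each use below, $C_0$ depends only on $m,M,B,\rho$.

**Lemma 5.** *Let $G,V$ be local sums. Under the law proportional to $e^G$, put $\sigma^2=1+\operatorname{Var}V$. Then, for all real $u$,*
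$$\mathbb Ee^{c|V-\mathbb EV|/\sigma}\le2,\qquad \big|\mathbb Ee^{iu(V-\mathbb EV)/\sigma}-e^{-u^2/2}\big|\le C(1+u^4)\sigma^{-1/2}.$$

A Gaussian approximation does not determine the error to relative accuracy $\varepsilon$. The log-likelihoods may lie near a lattice, which produces peaks of $\varphi$ away from zero. The next lemma confines all large values in a small region to a single narrow peak.

**Lemma 6.** *There is a constant $\zeta_0\in(0,1)$ such that the following holds for every design, tilt, $t$, $T\ge2$ and $\eta\in(0,1]$. If $|\xi_1|,|\xi_2|\le T$, $|\xi_1-\xi_2|\le\zeta_0$, and $\|\Phi_t(\xi_j)\|_*\ge\eta$ for $j=1,2$, then*
$$|\xi_1-\xi_2|_{\Sigma_t}\le T^C\log^2(2/\eta).$$

For distinct classes $y,y'$ and $s\in(0,1)$, use the tilt $a=s\mathbf e_y+(1-s)\mathbf e_{y'}$. Put
$$v=\mathbf e_y-\mathbf e_{y'},\qquad U=\langle v,W\rangle,\qquad \sigma=|v|_\Sigma,\qquad\theta=\log(\pi_y/\pi_{y'}),$$
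$$f_s(u)=\min\{e^{-su},e^{(1-s)u}\},\qquad \Delta=\frac1\sigma\int f_s=\frac1{\sigma s(1-s)}.$$

**Lemma 7.** *(a) For every design, $s\in(0,1)$ and $x\in\mathbb R$,*
$$\mathbb E_\mu\Big[\big(1+|\Sigma^{-1/2}(W-\overline W)|^2\big)f_s(U+x)\Big]\le C\Delta.$$
*(b) There is a fixed grid $\mathcal G\subset(0,1)$ of $O(S^2)$ points such that every design and pair of classes admit an $s\in\mathcal G$ with $\mathbb E_\mu f_s(U+\theta)\ge c\Delta$.*

### 3.4 Certifying all frequencies with few probes

Matching the peaks of a target design is not enough, because the matching design could have additional peaks elsewhere. We exclude these by inspecting each frequency region at the last sensor where the target still has a peak there.

A *certificate* is a set of probes together with prescribed rules for some sensors.

**Proposition 8.** *Fix a tilt, $T\ge2$ and $0<\eta\le1/T$. One can enumerate, in time $S^{\eta^{-C}}$, certificates that each have at most $\eta^{-C}$ probes, with $|\xi|\le\eta^{-C}$. Every design $Q$ obeys the prescription of some certificate with the following property. If $Q'$ also obeys it and is $(\eta/S)^C$-close to $Q$ on its probes, then*
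$$|\overline W-\overline W'|\le1,\qquad\|\Sigma-\Sigma'\|_{\rm op}\le\tfrac12,\qquad\sup_{|\xi|\le T}|\varphi(\xi)-\varphi'(\xi)|\le CT^2\eta.\tag{5}$$

*Proof.* We construct the certificate from $Q$, and then count the possibilities. Write $\delta=(\eta/S)^C$ for the closeness tolerance.

Cover $\{|\xi|\le T\}$ by $O(T^m)$ closed cubes of diameter at most $\zeta_0$. For each cube $I$, let $t=t_I$ be the largest index in $\{0,\dots,S\}$ with
$$\max_{\xi\in I}\|\Phi_t(\xi)\|_*\ge\eta.$$
The index $0$ always qualifies. Since $\Phi_t$ is $CS$-Lipschitz in $\xi$, a fixed grid of mesh $c\eta/S$ in $I$ contains a point $x_I$ with $\|\Phi_t(x_I)\|_*\ge\eta/2$.

Round the entries of $\Sigma_t$ to multiples of $1/(4m)$, obtaining a symmetric matrix $\widehat\Sigma_I$, and put $\Gamma=\widehat\Sigma_I^{-1/2}$. If $t<S$, prescribe the rule $Q_{t+1}$.

*Moments.* At every $t_I$ and at $S$, include the frequencies $hb$, where $h=cS^{-4}$ and $b$ ranges over the vectors $\mathbf e_y$ and $\mathbf e_y+\mathbf e_{y'}$. We have
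$$\Phi_t(hb)1=1+ih\,\mathbb E\langle b,W_t\rangle-\tfrac12h^2\,\mathbb E\langle b,W_t\rangle^2+O(h^3S^3).$$
Closeness therefore matches first moments within $O(\delta/h+h^2S^3)$ and second moments within $O(\delta/h^2+hS^3)$. This proves the first two inequalities of (5), and their analogues at each $t_I$.

*Near the peak.* Let $K=2(2T)^C\log^2(8/\eta)$, with $C$ from Lemma 6. At time $t=t_I$, include the frequencies $x_I+\Gamma z$ for
$$z\in(c_2/d)\mathbb Z^m,\qquad |z|\le2K+1.$$
The small constant $c_2$ and the integer $d$ are chosen below. For $\|g\|\le1$, consider the entire function
$$\Psi(z)=e^{-i\sum_y(\Gamma z)_y\overline W_{t,y}}\big(\Phi_t-\Phi'_t\big)(x_I+\Gamma z)\,g.$$
By Lemma 5 and the moment comparison, $|\Psi|\le C$ on a strip $\|\operatorname{Im}z\|_\infty\le c_1$. Take $c_1\le1$ and $c_2=2^{-m-1}c_1$.

On each real cube of side $c_2$, Cauchy's estimate approximates $\Psi$ by a polynomial of degree $d$ with error $C2^{-(m+1)d}$. Tensor-product interpolation at $(d+1)^m$ equally spaced points has sup-norm operator norm at most $2^{md}$. Since $|\Psi|\le\delta$ at the probes, we get
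$$|\Psi(z)|\le2^{md}\delta+C2^{-d}\le\eta\qquad(z\in\mathbb R^m,\ |z|\le2K)$$
for a suitable $d=O(\log(1/\eta))$ and a large enough exponent in $\delta$. Thus $\|\Phi_t(\xi)-\Phi'_t(\xi)\|_*\le\eta$ whenever $|\xi-x_I|_{\Sigma_t}\le K$.

*The rest of the cube.* Both functionals have norm at least $\eta/4$ at $x_I$, and $\Sigma'_t\succeq\Sigma_t/2$. By Lemma 6, both have norm less than $\eta/4$ at all remaining points of $I$. Therefore
$$\sup_{\xi\in I}\|\Phi_t(\xi)-\Phi'_t(\xi)\|_*\le\eta.$$
If $t=S$, this proves the last inequality of (5) on $I$.

If $t<S$, maximality of $t$ gives $\|\Phi_{t+1}\|_*<\eta$ throughout $I$. The two designs use the same rule at $t+1$, so (3) and (4) give
$$\|\Phi'_{t+1}(\xi)\|_*\le C\|\Phi_{t+1}(\xi)\|_*+CT\|\Phi_t(\xi)-\Phi'_t(\xi)\|_*\le CT\eta.$$
Applying (3) and (4) once more, to the entire remainder of each design, gives $|\varphi|,|\varphi'|\le CT^2\eta$ on $I$.

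*Counting.* The certificate is determined by $t_I,x_I,\widehat\Sigma_I$ and at most one prescribed rule for each cube. There are $(S/\eta)^C$ choices per cube. Each cube contributes $O((Kd)^m)$ probes, with frequencies $O(T+K)$. The stated bounds follow. ∎

### 3.5 The algorithm and its error bound

Set $T=1/\varepsilon$ and $\eta=\varepsilon^{C_*}$, where $C_*$ is a sufficiently large constant.

**Design algorithm:**

(a) Estimate the finite-memory model of Section 2.2.

(b) Enumerate all ways of choosing, for each pair of classes, an $s\in\mathcal G$ and a certificate for the corresponding tilt. Discard choices with conflicting prescriptions.

(c) For each choice, apply Proposition 4 to the combined probes and prescriptions, with the tolerance required by Proposition 8.

(d) Evaluate all resulting designs as in Section 2.2. Return the best, together with its fusion rule.

The running time is as claimed in Theorem 2. Let $Q$ minimize (2). Choose its values of $s$ by Lemma 7(b), and its certificates by Proposition 8. Some listed design $Q'$ then satisfies (5) and $|\log H_S-\log H'_S|\le\varepsilon$ for all the chosen tilts simultaneously. We show that $R(Q')\le(1+C\varepsilon)R(Q)$.

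**Step 1: Decomposition into pairs.** Define
$$o_{yy'}(x)=\min\{\pi_ye^{x_y},\pi_{y'}e^{x_{y'}}\},\qquad\chi(x)=\frac{\mathcal E(x)}{\sum_{y<y'}o_{yy'}(x)}.$$
We have $o_{yy'}\le\mathcal E$ and $\chi\le1$. The logarithms of the numerator and denominator of $\chi$ are both 1-Lipschitz in the sup norm.

For a fixed pair and its chosen tilt, let $F(x)=\chi(x)f_s(\langle v,x\rangle+\theta)$. Then $R(Q)=\sum_{y<y'}R_{yy'}(Q)$, where
$$R_{yy'}(Q)=\sum_\omega(\chi o_{yy'})(W(\omega))=\pi_y^s\pi_{y'}^{1-s}H_S\,\mathbb E_\mu F(W).$$
The same identities hold for $Q'$. By Lemma 7(b),
$$R(Q)\ge\sum_\omega o_{yy'}(W(\omega))\ge cH_S\Delta.\tag{6}$$
It remains to compare the two expectations of $F$ within $C\varepsilon\Delta$. By (5), Lemma 7(a) applies to $Q'$ with the unprimed $\Sigma,\overline W,\Delta$, after a change of constant.

**Step 2: Smoothing and truncation.** Let $N$ be an independent random vector with a fixed Schwartz density whose Fourier transform is supported in the unit ball. Put $\widetilde W=W+N/T$. Since $\log F$ is Lipschitz,
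$$|F(x+z)-F(x)|\le C|z|\big(F(x)+F(x+z)\big).$$
Conditioning on $N$ and applying Lemma 7(a) gives, for either design,
$$|\mathbb EF(\widetilde W)-\mathbb EF(W)|\le C\varepsilon\Delta.$$

Let $A=\{x:|\Sigma^{-1/2}(x-\overline W)|\le T\}$. The quadratic weight in the same lemma gives, again for either design,
$$\mathbb E\big[F(\widetilde W);\ \widetilde W\notin A\big]\le C\Delta/T^2.$$

**Step 3: Comparison of densities.** Let $p,p'$ be the two densities of $\widetilde W$. By Lemma 6, within any cube of diameter $\zeta_0$ meeting $\{|\xi|\le T\}$, the set $\{|\varphi|\ge b\}$ has volume at most
$$\big(T^C\log^2(2/b)\big)^m\big/\sqrt{\det\Sigma}.$$
The same holds for $\varphi'$. With $\eta'=CT^2\eta$, (5) implies
$$|\varphi-\varphi'|\le\min\{|\varphi|,\eta'\}+\min\{|\varphi'|,\eta'\}\qquad(|\xi|\le T).$$
Integrating the volume bound over $0<b<\eta'$ and using Fourier inversion yields
$$\|p-p'\|_\infty\le T^C\sqrt\eta\big/\sqrt{\det\Sigma}.$$

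On the other hand, substitute $x=\overline W+\Sigma^{1/2}z$ and integrate first along $\Sigma^{1/2}v$, a vector of length $\sigma$. This gives
$$\int_AF(x)\,dx\le(2T)^{m-1}\sqrt{\det\Sigma}\,\Delta.$$
The determinants cancel, so $\int_AF|p-p'|\le T^C\sqrt\eta\,\Delta$. The exponent $C$ does not depend on $\eta$. We can therefore choose $C_*$ to make this at most $\varepsilon\Delta$.

**Step 4: Conclusion.** Steps 2 and 3, the closeness of $H_S$ and $H'_S$, and (6) give
$$|R_{yy'}(Q')-R_{yy'}(Q)|\le C\varepsilon H_S\Delta\le C\varepsilon R(Q).$$
Sum over the pairs. Approximate evaluation and Lemma 3 each cost a further factor $1+O(\varepsilon)$. Rescaling $\varepsilon$ proves Theorem 2. ∎

## 4 Chains and lattices

**Chain-structured dependence.** We first check the assumption of Theorem 2.

**Lemma 9.** *Suppose every class has probability at least $\kappa>0$. Under each class, let $X^t$ be a surjective function of $\Theta_t$, where $(\Theta_t)$ is a possibly nonstationary Markov chain of order $r$. Suppose all its initial and one-step conditional probabilities are at least $\kappa$. Then the distribution is forgetful, with constants depending only on $r$ and $\kappa$.*

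*Proof.* Every probability defining $\ell_{t,y}$ is at least $\kappa$. Condition on $X^i\in\omega_i$ for $i<t$. The hidden process remains Markov of order $r$, and its transition at time $i$ involves only the constraints at times $i$ and later.

Given any past, each allowed block of $r$ states has conditional probability at least $\kappa^{2r}$. Indeed, its original probability is at least $\kappa^r$, and the probability of meeting the later constraints varies by a factor of at most $\kappa^{-r}$ between blocks.

If $\omega,\omega'$ agree in their last $k\ge1$ coordinates, we can therefore couple the two conditioned chains block by block. They fail to coalesce with probability at most $(1-\kappa^{2r})^{\lfloor(k-1)/r\rfloor}$. Taking logarithms multiplies this bound by at most $1/\kappa$. ∎

For a hidden Markov model with initial, transition and emission probabilities bounded below, take $\Theta_t$ to be the pair of hidden state and observation. A nearest-neighbor field with bounded potentials on a strip of width $r$ is a Markov chain of order $r$ when read column by column. Its one-step probabilities are averages of single-site conditional probabilities, so they are bounded below. Theorem 2 applies to both families.

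**Stationary chains.** Here the optimal error exponent can be approximated in time polynomial in the inverse accuracy.

**Corollary 10.** *Let $m=2$. Suppose the observations under each class form a stationary process, and (1) holds with the same constants for every $S$. Then $E=\lim_{S\to\infty}-S^{-1}\log R^*$ exists. Given access to the probabilities of finite windows, one can compute $E$ within $\varepsilon$ in time $\varepsilon^{-C}$. Within the same time one can find a design of period $O(1/\varepsilon)$ whose exponent is at least $E-\varepsilon$.*

*Proof.* By (1) and stationarity, the log-probability of two concatenated cell sequences differs from the sum of their log-probabilities by $O(1)$. For the tilt $(s,1-s)$, the quantities $A_n(s)=\min_Q\log H_n$ thus satisfy $|A_{n+n'}-A_n-A_{n'}|\le C$. Hence $|A_n(s)-nA(s)|\le C$ for some function $A$, uniformly in $s$.

We have $R(Q)\le H_S$ for every $s$. By (6) and $\sigma\le CS$, we also have $R(Q)\ge cH_S/S$ for some $s$; this bound holds for every design. Truncating the memory changes these quantities only by bounded factors. It follows that $E=-\inf_sA(s)$.

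Take $n=\lceil C/\varepsilon\rceil$. Since $\log H_n$ is $Cn$-Lipschitz in $s$, a grid of $O(1/\varepsilon)$ tilts suffices. For each tilt, Proposition 4 with one probe at frequency zero and constant accuracy minimizes $\log H_n$ within $O(1)$, in time $n^C$. Repeating the best block loses $O(1/n)$ in the exponent. ∎

**Spatially dependent sensors.** The restriction to fixed width cannot simply be removed, even when the dependence is weak and the model is known.

**Theorem 11.** *Fix $\delta\in(0,1)$. Consider two equally likely classes, $M=4$, $L=2$, and explicitly given nearest-neighbor Markov random fields on a lattice strip of width at most $S^\delta$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a design whose optimal fusion error is at most $\exp(S^{1-\delta})R^*$. This holds even if every single-site conditional probability lies in $[1/5,1/3]$.*

*Proof.* Computing the independence number $\alpha(G)$ of a planar graph of maximum degree three is NP-hard [9]. Such a graph can be drawn in polynomial time on a lattice rectangle of polynomial size, with edges represented by internally disjoint lattice paths [18]. Double the drawing, so that the path for edge $e$ has even length $2k_e$.

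Each site observes two signs. An interior site of a path assigns one sign to each of its two path edges. A vertex of $G$ assigns its first sign to all its path edges. Form the following terms $h_j$:

- for each path edge, the product of the signs assigned by its endpoints;
- for each vertex of $G$, its second sign.

Every term contains a sign that appears in no other term. Let $n$ be a sufficiently large polynomial bound on the numbers of sites and terms, and put $\beta=n^{-4}$. The functions $\prod_j(1\pm\beta h_j)$ are then probability densities relative to the uniform law. They define the two classes, and their single-site conditional probabilities are $1/4+O(\beta)$.

For a design with messages $Z$, define, under the uniform law,
$$V(Q)=\mathbb E\Big(\mathbb E\Big[\sum_jh_j\,\Big|\,Z\Big]\Big)^2.$$
Let $q_{t,i}$ be the second moment of the conditional expectation of sign $i$ at site $t$, given that site's message. The mean-zero functions of a binary message span at most one dimension, so Bessel's inequality gives $q_{t,1}+q_{t,2}\le1$.

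Different terms involve different sets of sites, so their conditional expectations are orthogonal. Thus $V$ is the sum, over terms, of the products of the relevant $q_{t,i}$. It is nondecreasing and affine in each site's pair $(q_{t,1},q_{t,2})$. It is therefore maximized by a design in which every site transmits one of its signs.

For such a design, $V$ counts the terms whose signs are all transmitted. Let $I$ be the set of vertices of $G$ transmitting their second sign. The counted edges along a path form a matching. Their maximum number is $k_e-1$ if both ends of $e$ lie in $I$, and $k_e$ otherwise. Hence
$$V^*:=\max_QV(Q)=\sum_ek_e+\max_I\big(|I|-|E(G[I])|\big)=\sum_ek_e+\alpha(G).$$

Let $p_\pm$ be the message densities relative to the message law under uniform observations. They have mean one and equal $1\pm\beta\,\mathbb E[\sum_jh_j\mid Z]+O(n^2\beta^2)$. Taylor expansion gives, uniformly in the design,
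$$-\log\mathbb E\sqrt{p_+p_-}=\tfrac12\beta^2V(Q)+O(n^3\beta^3).$$
Also $\sqrt{p_+p_-}\log(p_+/p_-)=p_+-p_-+O(n^3\beta^3)$. Under the tilt $(1/2,1/2)$, the log-likelihood ratio therefore has mean $O(n^3\beta^3)$ and variance $O(n^2\beta^2)$.

Place $N=n^{\lceil12/\delta\rceil}$ independent copies side by side, and let $Q^{(i)}$ be the design on copy $i$. The error is $R(Q)=\frac12H_S\,\mathbb E_\mu e^{-|U|/2}$. By Jensen's inequality, the last expectation lies between $e^{-\mathbb E_\mu|U|/2}$ and $1$. Consequently
$$-\log R(Q)=\frac{\beta^2}2\sum_{i=1}^NV(Q^{(i)})+O\big(1+Nn^3\beta^3+n\beta\sqrt N\big).$$
The remainder is $O(N\beta^2/n)$. Since $N\le S\le Nn$, the width is at most $n\le S^\delta$, and $S^{1-\delta}\le Nn^{-11}$.

A design with the asserted approximation ratio must therefore have $\max_iV(Q^{(i)})\ge V^*-O(1/n)$. Each $V(Q^{(i)})$ is computable exactly in polynomial time. Rounding the maximum upward recovers the integer $V^*$, and hence $\alpha(G)$. ∎

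## 5 Conclusions

For fixed alphabets and a fixed number of classes, positivity and exponential forgetting along a line suffice to learn a globally near-optimal decentralized detector in polynomial time. The guarantee is relative to the optimal error and requires no additional communication. On wide lattices, even a very coarse approximation is NP-hard.

The degree of our polynomial grows with $1/\varepsilon$ and the model constants, and we make no claim of practical efficiency. It remains open whether the degree can be made independent of $\varepsilon$. Other open cases are tree-structured dependence and continuous observations.

## Appendix

**Proof of Lemma 5.** We use a coupling of the kind studied in [3]. If two pasts agree in their last $k$ coordinates, the sums of all future terms of $G$ differ by $O(\rho^k)$ along any common continuation. The next coordinates can therefore be coupled to agree with probability at least $e^{-C\rho^k}$.

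Apply this coupling successively. At the start, and after each disagreement, the probability of no further disagreement is at least $\prod_{k\ge0}e^{-C\rho^k}>0$. The number $N$ of disagreements thus has a uniformly geometric tail.

Let $V_{t,t'}$ be the sum of the terms of $V$ with indices in $(t,t']$. Under the coupling from any two pasts of length $t$, its two values differ by at most $C(1+N)$. In particular, $\mathbb E[V_{t,t'}\mid\mathcal F_t]=\mathbb EV_{t,t'}+O(1)$, where $\mathcal F_t$ is generated by the first $t$ coordinates.

The martingale $D_t=\mathbb E[V\mid\mathcal F_t]-\mathbb EV$ therefore satisfies
$$D_{t'}-D_t=V_{t,t'}-\mathbb EV_{t,t'}+O(1).$$
Its increments are bounded. The coupling and the triangle inequality in $L^2$ also give
$$\mathbb E[(D_{t'}-D_t)^2\mid\mathcal F_t]^{1/2}=\mathbb E[(D_{t'}-D_t)^2]^{1/2}+O(1).\tag{7}$$

The martingale John–Nirenberg inequality [10] states that if $D_0=0$ and $\mathbb E[(D_n-D_{t-1})^2\mid\mathcal F_t]\le b^2$ for every $t$, then $\mathbb Ee^{c|D_n|/b}\le2$ for a universal $c$. By (7), it applies with $b=C\sigma$. This proves the first assertion.

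For the second, end a block whenever its martingale variance first reaches $\sigma$. There are at most $2\sigma$ blocks, with variances $v_j\le\sigma+C$ summing to $\sigma^2-1$.

Given the past, the increment over block $j$ has mean zero and, by (7), variance $v_j+O(\sqrt\sigma)$. John–Nirenberg, applied conditionally within the block, bounds its third absolute moment by $C\sigma^{3/2}$. Its conditional characteristic function at $u/\sigma$ is therefore
$$e^{-u^2v_j/(2\sigma^2)}+O\big((1+u^4)\sigma^{-3/2}\big).$$
Taking conditional expectations from the last block to the first and adding the errors proves the assertion. ∎

**Proof of Lemma 6.** Work on the first $t$ sites, writing $W=W_t$, $\mu=\mu_t$ and $G=\langle a,W\rangle$. Fix a reference message sequence $o$.

Let $F$ be a local sum and $J=[i,j]$ an interval. If configurations $b,b'$ outside $J$ agree at all sites within distance $k$ of $J$, then
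$$F(\omega_J,b)-F(o_J,b)=F(\omega_J,b')-F(o_J,b')+O(\rho^k).\tag{8}$$
To see this, note that the terms before $i$ cancel. For $i\le l\le j+k$, replacing $b$ by $b'$ changes term $l$ by $O(\rho^{k+l-i})$. For $l>j+k$, replacing $\omega_J$ by $o_J$ changes it by $O(\rho^{l-j})$. Summing gives (8).

Put $F_J(\omega_J)=F(\omega_J,o_{J^c})-F(o)$. This is a local sum on $J$: the terms after $J$ can be absorbed into its last term, which enlarges $C_0$ by a fixed factor. Let $\mu_J\propto e^{G_J}$. By (8) with $k=0$, the marginal of $\mu$ on $J$ is within a constant factor of $\mu_J$.

For independent $\omega,\omega'\sim\mu_J$, define
$$d_J(\xi)=\big\|e^{i\langle\xi,W_J(\omega)-W_J(\omega')\rangle}-1\big\|_{L^2}.$$
Then $d_J(\xi_1-\xi_2)\le d_J(\xi_1)+d_J(\xi_2)$, and
$$d_J(\xi)^2=2\big(1-|\mathbb E_{\mu_J}e^{i\langle\xi,W_J\rangle}|^2\big).$$
Call $J$ *noisy at $\xi$* if $d_J(\xi)\ge\zeta_0$, where $\zeta_0$ is a small constant fixed below.

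*Many noisy intervals force a small functional.* Let $|\xi|\le T$, and suppose there are $N(d+1)$ disjoint noisy intervals. Select $N$ of them, separated from one another and from the right end by at least $d$ sites. Condition on the configuration outside the selected intervals.

Telescoping (8) expresses both $G$ and $W$ as a constant plus a sum of functions of the individual intervals, with error $O(N\rho^d)$. Any $g$ with $\|g\|\le1$ is constant up to $O(\rho^d)$. The conditional expectation of $ge^{i\langle\xi,W\rangle}$ is therefore bounded in modulus by a product of $N$ characteristic-function moduli, plus $CNT\rho^d$.

If the conditioned configuration equals $o$ within distance $k$ of a selected interval, (8) bounds the corresponding factor by
$$1-\zeta_0^2/4+CT\rho^k\le1-\zeta_0^2/8$$
for a suitable $k=O(\log T)$. Take $d\ge2k$, so that these neighborhoods are disjoint.

Changing one coordinate changes $G$ by $O(1)$. Each neighborhood thus equals $o$ with conditional probability at least $c^{2k}\ge T^{-C}$, given the other neighborhoods. Averaging gives
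$$\|\Phi_t(\xi)\|_*\le e^{-NT^{-C}}+CNT\rho^d.$$
This is less than $\eta$ for suitable $N=\lceil T^C\log(2/\eta)\rceil$ and $d=O(\log(NT/\eta))$. Hence each of $\xi_1,\xi_2$ has at most $N_0=T^C\log^2(2/\eta)$ disjoint noisy intervals.

*Few noisy intervals force nearby frequencies.* Assume $\zeta=\xi_1-\xi_2\ne0$, and put $V=\langle\zeta/|\zeta|,W\rangle$ and $\sigma_J^2=1+\operatorname{Var}_{\mu_J}V_J$.

Scan from left to right, ending the current interval as soon as it is noisy at either frequency. This partitions the sites into at most $2N_0+1$ intervals. Every proper initial subinterval $J$ of one of them satisfies $d_J(\zeta)<2\zeta_0$.

Write $x_J=|\zeta|\sigma_J$. The fourth-moment bound from Lemma 5 gives
$$d_J(\zeta)^2\ge2x_J^2-2|\zeta|^2-C_2x_J^4.$$
Adding a site changes $V_J$ by $O(1)$, and changes the law on $J$ by a bounded factor. It therefore multiplies $x_J$ by at most a constant $C_3\ge1$.

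Choose $\zeta_0$ so that $C_2(2C_3\zeta_0)^2\le1/2$. Since $|\zeta|\le\zeta_0$, any value $x_J\in[2\zeta_0,2C_3\zeta_0]$ forces $d_J(\zeta)\ge2\zeta_0$. The empty interval has $x_J\le\zeta_0$. By induction, every proper initial subinterval has $x_J<2\zeta_0$, and every interval of the partition has $x_J\le2C_3\zeta_0$.

Finally, (8) gives $V=V(o)+\sum_JV_J+O(N_0)$, where the sum runs over the partition. Comparability of the marginals and the triangle inequality in $L^2$ yield
$$|\zeta|_{\Sigma_t}=|\zeta|\sqrt{1+\operatorname{Var}_\mu V}\le C\sum_Jx_J+CN_0\le CN_0.\qquad∎$$

**Proof of Lemma 7.** Lemma 6, with one frequency equal to zero, gives
$$|\varphi(\xi)|\le2\exp\big(-c|\xi|_\Sigma^{1/2}\big)\qquad(|\xi|\le\zeta_0).\tag{9}$$

(a) Let $V=\langle b,W-\overline W\rangle$ be a coordinate of $\Sigma^{-1/2}(W-\overline W)$. Then $|b|\le|b|_\Sigma=1$, and $\mathbb EV^4\le C$ by Lemma 5.

For $|u|\le\zeta_0/4$, put $\psi(z)=\mathbb Ee^{izV+iuU}$. By (9),
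$$|\psi(z)|\le\beta(u):=Ce^{-c\sqrt{\sigma|u|}}\qquad(|z|\le\zeta_0/2).$$
The central difference formula gives $|\psi''(0)|\le4\beta(u)/z^2+Cz^2$ for $0<z\le\zeta_0/2$. Taking $z=(\zeta_0/2)\min\{1,\beta(u)^{1/4}\}$ yields $|\psi''(0)|\le C\sqrt{\beta(u)}$. Hence
$$\int_{|u|\le\zeta_0/4}\big|\mathbb E[(1+V^2)e^{iuU}]\big|\,du\le C/\sigma.$$

Choose a nonnegative Schwartz function that is at least one on $[0,1]$ and has Fourier transform supported in $[-\zeta_0/4,\zeta_0/4]$. Fourier inversion, applied to its translates, gives $\mathbb E[1+V^2;\,U\in I]\le C/\sigma$ for every unit interval $I$. Sum over the coordinates, and then over unit intervals, using
$$\sum_{j\in\mathbb Z}\sup_{[j,j+1]}f_s\le\frac C{s(1-s)}.$$

(b) We first prove a local lower bound. Choose a nonzero Schwartz function $k\ge0$ with Fourier transform supported in $[-\zeta_0/2,\zeta_0/2]$. For a large constant $b$, the function $h(x)=(1-x^2/b^2)k(x)$ has positive integral and is at most $C\mathbf 1_{[-b,b]}$. Its transform is supported in the same interval.

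Fourier inversion, Lemma 5 and dominated convergence using (9) give
$$\sigma\,\mathbb Eh(U-\mathbb EU-x)=\frac{\int h}{\sqrt{2\pi}}e^{-x^2/(2\sigma^2)}+o(1)\qquad(\sigma\to\infty).$$
The error is uniform in $x$, $S$, the design and the tilt. Thus, for $\sigma$ at least a constant $\sigma_0$,
$$\mu\big(|U-\mathbb EU-x|\le b\big)\ge c/\sigma\qquad(|x|\le\sigma).\tag{10}$$

Write $H(s)$ for $H_S$ at the tilt with parameter $s$, so that $H(0)=H(1)=1$. Let $\mathcal G$ be a grid of mesh at most $c/S^2$ that contains $1/2$.

If $H(1/2)\ge1/4$, take $s=1/2$. Then $\mathbb Ee^{|U|/2}\le2/H(1/2)\le8$. Jensen's inequality gives $\mathbb Ef_s(U+\theta)\ge c$, which suffices because $\Delta\le4$.

Otherwise, take the grid point nearest the minimizer of $H$. Since $(\log H)''\le CS^2$, it satisfies $|\mathbb EU|\le1$ and $H(s)\le1/3$. Consequently
$$\mathbb Ee^{-sU}=\mathbb Ee^{(1-s)U}=1/H(s)\ge3.$$
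Comparison with the exponential moment bound of Lemma 5 shows that $\min\{s,1-s\}\ge c_0/\sigma$ for a constant $c_0\in(0,1/4]$.

By symmetry, assume $s\le1/2$. If $\sigma\le\sigma_0$, then $\Delta\le C$, and Chebyshev's inequality gives the result. If $\sigma>\sigma_0$, apply (10) at the points $0,3b,6b,\dots$ in $[0,c_0/s]\subseteq[0,\sigma]$. This gives at least $c/s$ disjoint intervals, each of probability at least $c/\sigma$. On all of them $f_s(U+\theta)\ge c$. Their total contribution is at least $c\Delta$. ∎

## References

[1] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

[2] M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.

[3] X. Bressaud, R. Fernández, and A. Galves. Decay of correlations for non Hölderian dynamics: A coupling approach. *Electronic Journal of Probability*, 4, 1999.

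[4] J.-F. Chamberland and V. V. Veeravalli. How dense should a sensor network be for detection with correlated observations? *IEEE Transactions on Information Theory*, 52, 2006.

[5] H. Chen, B. Chen, and P. K. Varshney. A new framework for distributed detection with conditionally dependent observations. *IEEE Transactions on Signal Processing*, 60, 2012.

[6] D. Dolgopyat and Y. Hafouta. Local limit theorems for expanding maps. Preprint, 2024.

[7] D. Dolgopyat and O. Sarig. *Local Limit Theorems for Inhomogeneous Markov Chains*. Springer, 2023.

[8] W. Feng, L. Liu, and T. Liu. On deterministically approximating total variation distance. arXiv:2309.14696, 2023.

[9] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32, 1977.

[10] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

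[11] H. Hennion. Sur un théorème spectral et son application aux noyaux lipchitziens. *Proceedings of the American Mathematical Society*, 118, 1993.

[12] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In *Proceedings of FOCS*, 2011. arXiv:1012.3189.

[13] X. Nguyen, M. J. Wainwright, and M. I. Jordan. Decentralized detection and classification using kernel methods. Technical Report 658, Department of Statistics, University of California, Berkeley, 2004.

[14] R. R. Tenney and N. R. Sandell, Jr. Detection with distributed sensors. *IEEE Transactions on Aerospace and Electronic Systems*, 17, 1981.

[15] J. N. Tsitsiklis. Decentralized detection by a large number of sensors. *Mathematics of Control, Signals, and Systems*, 1, 1988.

[16] J. N. Tsitsiklis. Decentralized detection. In *Advances in Statistical Signal Processing*. JAI Press, 1993.

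[17] J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Transactions on Automatic Control*, 30, 1985.

[18] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, 30, 1981.

[19] J. Villard and P. Bianchi. High-rate vector quantization for the Neyman–Pearson detection of correlated processes. arXiv:1004.5529, 2010.

[20] P. Willett, P. F. Swaszek, and R. S. Blum. The good, bad and ugly: Distributed detection of a known signal in dependent Gaussian noise. *IEEE Transactions on Signal Processing*, 48, 2000.
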